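# A Short Proof of the Maximum Sum-of-Splits Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given N entities with symmetric non-negative dissimilarities, call the least dissimilarity between a member and a non-member of a cluster its split. Hansen, Jaumard and Frank showed that partitions into M clusters with the largest sum of splits can be formed from single-linkage clusters, and that finding one for every M from 2 to $N-1$ takes $\Theta(N^2)$ time. We give a short, self-contained proof. Once clusters are allowed to leave entities uncovered, the optimum satisfies a recurrence on the dendrogram that can be checked in one paragraph. This recurrence yields both the structure of optimal partitions and the $O(N^2)$ algorithm. The matching lower bound is proved for deterministic algorithms that read the dissimilarity matrix.

**Résumé:** Nous donnons une preuve courte du théorème de Hansen, Jaumard et Frank sur les partitions maximisant la somme des écarts. Si l'on n'exige plus que les classes recouvrent tous les objets, l'optimum vérifie une récurrence élémentaire sur le dendrogramme du lien simple. On en déduit à la fois la structure des partitions optimales et un algorithme quadratique.

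**Keywords:** Split; Single linkage; Packing; Dynamic programming; Complexity.

## 1. Introduction

One of the things asked of a classification is that its clusters lie far from each other. A simple measure of this is the *split* of a cluster, i.e., its dissimilarity to the nearest entity that it does not contain. When a partition is judged by its worst split, the single-linkage algorithm is optimal (Delattre and Hansen 1980). When it is judged by the sum of its splits, a horizontal cut of the single-linkage dendrogram may no longer be optimal.

Hansen, Jaumard and Frank (1989) solved the latter problem. Their main result, Theorem 3 of their paper, is that optimal partitions for all numbers of clusters can be found in $\Theta(N^2)$ time. Its difficulty lies in their Theorem 2: some optimal partition consists of single-linkage clusters, and in the absence of ties all do. They first transfer pieces between clusters until each cluster is connected in a minimum spanning tree. They then compare different spanning trees, and use a second induction, again with transfers, to remove heavy edges from inside the clusters. Finally, they turn the dendrogram into a plane graph and compute longest paths in its dual. We know of no other proof.

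Both theorems are proved again here, in full and under the same numbers. Transfers are needed only because an entity removed from one cluster of a partition must be put into another. We therefore optimize over disjoint sets which need not cover all entities. A set that meets both branches at a node of the dendrogram can then be cut down to one branch, and the rest of it discarded. This gives a recurrence for the optimum, and unfolding the recurrence produces a true partition. The two transfer arguments, the comparison of trees and the dual graph are no longer needed.

The tools are known. The cut property of minimum spanning trees is classical (see Rosenstiehl 1967), and Hansen, Jaumard and Frank use it too. The inequality for the split of an intersection in Section 3 is part of what Fluck (2022, Lemma 3.3) calls maximum-submodularity. Disjoint sets are used in place of partitions in isoperimetric problems, e.g., by Daneshgar and Javadi (2010). Dynamic programming for the best partition *among the clusters of a given tree* is standard (Cheng, Kannan, Vempala and Wang 2006; Awasthi, Blum and Sheffet 2012; see Simpson and Campello 2026 for a recent account), and the count of pairs that bounds its running time is folklore. Our contribution is the direct argument that, for splits, this recurrence gives the optimum over *all* families of disjoint sets.

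Section 2 fixes the notation, and Section 3 proves the one lemma on single linkage that we need. The recurrence and the structure theorem are in Section 4. Section 5 contains the algorithm, its complexity and an example, and Section 6 concludes.

## 2. Problem Statement

Let $O$ be a set of $N \geq 3$ entities. Each unordered pair $f$ of distinct entities has a dissimilarity, or weight, $d(f) \geq 0$. Ties are allowed, and no triangle inequality is assumed. A pair *leaves* a set $C$ if exactly one of its ends is in $C$. The split of a non-empty set $C \subseteq O$ is

$$s(C) = \min \{ d(f) : f \text{ leaves } C \}.$$

Thus $s(O) = +\infty$, a value which plays no role when there are two or more clusters.

An *$m$-packing* of a set $X \subseteq O$ is a family $P$ of $m$ pairwise disjoint non-empty subsets of $X$. It is a *partition* of $X$ if it covers $X$. Its sum of splits is

$$ss(P) = \sum_{C \in P} s(C).$$

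Splits are always measured in the whole of $O$, whatever $X$ may be. For $1 \leq m \leq |X|$, put

$$F(X,m) = \max \{ ss(P) : P \text{ is an } m\text{-packing of } X \}.$$

The *maximum sum-of-splits problem* asks, for each $M = 2,\ldots,N-1$, for a partition of $O$ into $M$ clusters that maximizes $ss$. In running times, reading a dissimilarity, adding and comparing each cost one unit.

## 3. A Property of the Single-Linkage Hierarchy

Let $T$ be any minimum spanning tree of the complete graph on $O$ with weights $d$. We recall the *cut property*:

> For every non-empty $C \subsetneq O$, the split $s(C)$ is the least weight of an edge of $T$ leaving $C$.

Indeed, if a pair $f$ leaves $C$, the path of $T$ joining its ends has an edge $g$ leaving $C$. We have $d(g) \leq d(f)$, since otherwise exchanging $g$ for $f$ would give a lighter spanning tree.

Start from the $N$ singletons and insert the edges of $T$ in order of non-decreasing weight, breaking ties arbitrarily. Each edge $e$ *fuses* two components $A$ and $B$ into a component $X = A \cup B$. The $2N-1$ components that ever appear are the clusters of the *single-linkage hierarchy* $H$ obtained from $T$.

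**Lemma 1** *Let $e$ fuse $A$ and $B$ into $X$, and let $C$ be a non-empty proper subset of $X$. Then:*

*(a) $s(C) \leq d(e) = s(A) = s(B)$;*

*(b) each of $C \cap A$ and $C \cap B$, if non-empty, has split at least $s(C)$.*

*Proof.* (a) The first edge of $T$ to leave $A$, in order of insertion, is $e$. Hence $s(A) = d(e)$ by the cut property, and likewise $s(B) = d(e)$. The set $X$ is connected by $e$ and earlier edges. One of these must leave $C$, so $s(C) \leq d(e)$.

(b) A pair leaving $C \cap A$ leaves $C$ or leaves $A$. Hence $s(C \cap A) \geq \min\{s(C), s(A)\} = s(C)$. The same holds for $B$. ∎

## 4. Properties of Maximum Sum-of-Splits Packings and Partitions

**Theorem 1** *For every $X \in H$ we have $F(X,1) = s(X)$. If $X$ is the fusion of $A$ and $B$, and $2 \leq m \leq |X|$, then*

$$F(X,m) = \max \{ F(A,a) + F(B,b) : a+b = m,\ 1 \leq a \leq |A|,\ 1 \leq b \leq |B| \}. \tag{1}$$

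*Proof.* The first claim is trivial for $X = O$. For $X \neq O$, apply Lemma 1(a) to the fusion that absorbs $X$: no non-empty subset of $X$ has split greater than $s(X)$.

In (1), the inequality $\geq$ holds because a packing of $A$ and a packing of $B$ together form a packing of $X$. For the converse, take any $m$-packing of $X$. As $m \geq 2$, its members are proper subsets of $X$, so Lemma 1 applies to them. Replace each member $C$ by a non-empty one of $C \cap A$ and $C \cap B$. By (b), no split decreases. If all members now lie on one side, say in $A$, replace one of them by $B$. By (a), again no split decreases. The result consists of an $a$-packing of $A$ and a $b$-packing of $B$, with $a, b \geq 1$ and $a+b = m$. This proves $\leq$. ∎

**Theorem 2** *Let $H$ be obtained from any minimum spanning tree $T$, and let $2 \leq M \leq N-1$. Some maximum sum-of-splits partition of $O$ into $M$ clusters consists of clusters of $H$, and its value is $F(O,M)$. If the edges of $T$ have distinct weights, in particular if the dissimilarities have no ties, then every maximum sum-of-splits partition into $M$ clusters consists of clusters of $H$.*

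*Proof.* By induction on $|X|$, each value $F(X,m)$ with $X \in H$ is attained by a partition of $X$ into $m$ clusters of $H$. For $m = 1$ take $\{X\}$. For $m \geq 2$ unite the partitions of $A$ and $B$ that correspond to a maximizing pair $(a,b)$ in (1). Since every partition is a packing, the case $X = O$ gives the first assertion.

Now let the weights in $T$ be distinct. We show, by induction on $|X|$, that any partition $P$ of $X \in H$ into $m$ sets with $ss(P) = F(X,m)$ is contained in $H$. This is clear for $m = 1$, so let $m \geq 2$ and let $X$ be the fusion of $A$ and $B$.

Suppose that some $C \in P$ meets both $A$ and $B$. By the cut property, the only edge of $T$ of weight $s(C)$ leaves $C$. Say its end in $C$ lies in $A$. This edge then has no end in $C \cap B$, so $s(C \cap B) \neq s(C)$, by the cut property again. Lemma 1(b) now gives $s(C \cap B) > s(C)$. Replacing $C$ by $C \cap B$ yields an $m$-packing of value above $F(X,m)$, which is impossible.

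Hence $P$ consists of a partition of $A$ and a partition of $B$. Each is an optimal packing of its side for its number of sets, since otherwise $P$ could be improved. By induction, both are contained in $H$. ∎

## 5. An Algorithm and Its Complexity

It remains to tabulate the recurrence.

**Algorithm RSS (Recurrence for the Sum of Splits)**

**Step 1. Hierarchy.** Compute a minimum spanning tree $T$ and its hierarchy $H$, listing the entities of each cluster. When an edge $e$ fuses $A$ and $B$, set $F(A,1) = F(B,1) = d(e)$.

**Step 2. Values.** Take the fusions $X = A \cup B$ in the order in which they occur. For each, scan all pairs $(a,b)$ with $1 \leq a \leq |A|$ and $1 \leq b \leq |B|$. Keep in $F(X,a+b)$ the largest sum $F(A,a) + F(B,b)$ found, and store a pair attaining it.

**Step 3. Partitions.** For $M = 2,\ldots,N-1$, expand $(O,M)$. To expand $(X,1)$, output $X$. To expand $(X,m)$ with $m \geq 2$, expand $(A,a)$ and $(B,b)$ for the stored pair $(a,b)$.

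**Theorem 3** *Algorithm RSS finds maximum sum-of-splits partitions for all $M = 2,\ldots,N-1$ in $O(N^2)$ total time. Any deterministic algorithm must read $\Omega(N^2)$ dissimilarities in the worst case, even for $M = 2$ alone. The complexity of the problem is therefore $\Theta(N^2)$.*

*Proof.* The values computed are correct by Lemma 1(a) and Theorem 1. Step 3 outputs the optimal partitions constructed in the proof of Theorem 2.

In Step 1, the algorithm of Prim (1957) finds a minimum spanning tree of a complete graph in $O(N^2)$ time. Sorting its edges and performing $N-1$ fusions, at $O(N)$ each, stay within that bound. Step 2 spends $O(|A||B|)$ time on the fusion of $A$ and $B$. Any two entities are brought together by exactly one fusion, so

$$\sum_{\text{fusions}} |A|\,|B| = \binom{N}{2}.$$

For each $M$, Step 3 makes $2M-1$ expansions and outputs $N$ entities. The total time is thus $O(N^2)$.

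For the lower bound, divide $O$ into one entity $z$ and sets $U$ and $V$ of sizes $\lfloor (N-1)/2 \rfloor$ and $\lceil (N-1)/2 \rceil$. Let $d$ be 0 within $U$ and within $V$, 1 between $z$ and $V$, and 2 on all other pairs. The value of a bipartition is twice the least weight across it, so the only optimal one is $\{U, V \cup \{z\}\}$. If any single dissimilarity between $U$ and $V$ is changed to 0, the only bipartition of positive value is $\{U \cup V, \{z\}\}$. On the original instance, a correct algorithm must therefore read all $|U||V| = \lfloor (N-1)^2/4 \rfloor$ of these dissimilarities. ∎

As an illustration, take Example 1 of Hansen, Jaumard and Frank (1989), with entities $1,\ldots,8$. It has a minimum spanning tree with edges $\{4,7\}$, $\{3,5\}$, $\{4,8\}$, $\{1,2\}$, $\{3,6\}$, $\{1,4\}$, $\{1,3\}$, of weights 2, 3, 4, 7, 8, 11, 17. Table 1 has one row for each fusion.

Table 1. Values of $F(X,m)$

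| $X$ | $m=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\{4,7\}$ | 4 | 4 | | | | | | |
| $\{3,5\}$ | 8 | 6 | | | | | | |
| $\{4,7,8\}$ | 11 | 8 | 8 | | | | | |
| $\{1,2\}$ | 11 | 14 | | | | | | |
| $\{3,5,6\}$ | 17 | 16 | 14 | | | | | |
| $\{1,2,4,7,8\}$ | 17 | 22 | 25 | 22 | 22 | | | |
| $O$ | $\infty$ | 34 | 39 | 42 | 41 | 39 | 38 | 36 |

For $m \geq 2$, the last row agrees with their longest-path values. For instance, $F(O,4) = 25 + 17 = (14+11)+17$ expands to the partition $\{\{1\},\{2\},\{4,7,8\},\{3,5,6\}\}$.

## 6. Conclusions

The maximum sum-of-splits theorem rests on two observations about a single-linkage fusion. A proper subset of the fused cluster loses no split when it is cut down to a side that it meets, and it loses none when it is replaced by a whole side. Neither operation need preserve a partition, but both can be used on packings, where they give recurrence (1) directly. The structure theorem and the quadratic algorithm both follow from that recurrence. The proof also shows that, for a fixed $M \geq 2$, leaving some entities unclassified cannot increase the optimum, as long as splits are still measured against all entities.
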